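\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Mix}{\operatorname{Mix}}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}

\begin{document}

\title{The Statistical Price of Generative Distribution Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative distribution prediction (GDP) fits one conditional generator and then predicts under any loss by minimizing that loss over synthetic responses. Its original guarantee passes through the Wasserstein error of the generator, so the rate deteriorates with the dimension of the response. We compare GDP with direct learning of each task. For arbitrary data with bounded response embeddings, we construct one conditional diffusion model, fitted only through its denoising losses, that satisfies an oracle inequality for every bounded loss and every competing predictor given by programs. Apart from reconstruction and synthetic sampling errors, the remainder is of order $\sqrt{s/n}$, or $s/n$ under a variance condition, where $s$ is the description length of the task. Smooth conditional means, and smooth conditional quantiles under density bounds, are thus estimated at the minimax regression rate up to a logarithm, whatever the response dimension. Not knowing the loss nevertheless has a price. For affine losses over $K$ candidate answers in a high-dimensional embedding space, the minimax value of excess risk plus optimization error is $(K/n)^{1/4}$, up to a factor of order $(\log K)^{1/4}$, against predictors that direct learning matches at rate $\sqrt{\log n/n}$. The lower bound holds for every generator, and the same diffusion model attains the upper bound. The results are statistical: the estimators are not computationally efficient.
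\end{abstract}

\section{Introduction}

A conditional generator can serve many prediction problems. Once it is trained, a user draws synthetic responses at a new covariate value and minimizes any loss over them. Tian and Shen \cite{ts} call this \emph{generative distribution prediction} (GDP) and apply it to ratings, captions, answers and quantiles. Their thesis is that one good generator can replace many task-specific learners.

Their theory does not reach this thesis. It bounds the excess risk by the Wasserstein generation error. For a diffusion model and a conditional density of smoothness $r$, the resulting rate is $n^{-r/(2r+d+d_h)}$ up to logarithms, where $d$ and $d_h$ are the dimensions of the response and covariate embeddings. Direct regression attains $n^{-2r/(2r+d_h)}$, and $d$ is in the hundreds for text. Standard diffusion theory \cite{oko,fu} likewise estimates the whole distribution, as does a recent comparison of predictive and generative decision making \cite{hong}. Better rates are available when the whole conditional law is structured \cite{chai}. This leaves two questions. Can a diffusion model predict optimally when the distribution cannot be estimated at all? And what must any generator lose by being trained before the loss is known?

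This article answers both for bounded embeddings and bounded losses. Its contributions are the following.

\begin{enumerate}
\item \textbf{Oracle inequalities from score matching:}
We construct a diffusion estimator that uses the data only through denoising losses and is given no downstream task. For every task described by a program, GDP satisfies the oracle inequality of direct complexity-regularized learning, with the description lengths of the loss and its minimization routine added to the complexity (Theorem \ref{thm:oracle}). No generation error appears. The ordinary penalized minimizer of the denoising loss over all programs has a similar guarantee at a slower rate (Theorem \ref{thm:pen}).

\item \textbf{The price of an unknown loss:}
For affine losses over $K$ candidates, we determine the dimension-free minimax rate of GDP up to a factor of order $(\log K)^{1/4}$, when approximate minimization is allowed and its error is charged (Theorems \ref{thm:upper} and \ref{thm:lower}). With two candidates, accuracy $\epsilon$ takes order $\epsilon^{-4}$ observations by generation and $\epsilon^{-2}\log(1/\epsilon)$ by direct learning. No generator improves on score matching here.

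\item \textbf{Regression and domain adaptation:}
The same fitted model estimates smooth means and quantiles at rate $(\log n/n)^{2r/(2r+d_h)}$, adaptively in $r$ (Corollary \ref{cor:reg}). Only the target function needs to be smooth, with the usual density bounds for quantiles.
\end{enumerate}

Serving many losses with one predictor is the subject of omniprediction \cite{omni,lossoi}. Purpose-built calibration and defensive forecasting algorithms achieve square-root rates for binary outcomes \cite{okk}, finite families of tests \cite{nrrx} and kernel classes of tests \cite{fp}. See \cite{hty,multi} for multiclass outcomes and \cite{llr} for mixable losses. Theorem \ref{thm:oracle} obtains such guarantees for a discrete-time diffusion sampler from its own training loss. Tang et al.\ \cite{tang} give a dimension-free upper bound of order $\epsilon^{-4}$, up to logarithms, for decision calibration with smoothed decisions. The exponent in Theorem \ref{thm:upper} therefore has a precedent. Their lower bound concerns auditing a given predictor, and we know of no earlier matching lower bound for learning.

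The principle that a failed test yields a better model underlies \cite{blasiok} for squared loss and \cite{cv} for next-token prediction. Discriminators are used to refine diffusion models in \cite{kim,husain}. Our setting has an additional obstacle: a sampler can change only the means of its Gaussian steps, while reweighting its output makes the steps non-Gaussian. Lemma \ref{lem:step} overcomes this without any smoothness of the data, the denoiser or the loss.

Section \ref{sec:gdp} defines the estimator and states the oracle inequalities. Section \ref{sec:embed} treats embedding losses, Section \ref{sec:reg} treats regression, and Section \ref{sec:disc} discusses limitations. Appendix \ref{sec:proofs} proves the theorems from the lemmas on diffusion models in Appendix \ref{sec:diff}.

\section{Generative distribution prediction by score matching}
\label{sec:gdp}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)\sim P$, with $n\ge2$. Covariates and responses are stored as real vectors. As in \cite{ts}, a source task may supply an encoder $f$, a decoder $g$ and a covariate embedding $h$, which we treat as fixed measurable maps. Put $U=f(Y)$ and $U_i=f(Y_i)$. Write $\B$ for the Euclidean unit ball of $\R^d$ and $\Pi$ for the projection onto it. The letter $\xi$, with or without subscripts, denotes independent standard Gaussian noise.

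\subsection{Conditional diffusion generation}

Fix a terminal noise level $\sigma\in(0,1]$ and an integer $T\ge n\sigma^{-4}$. Put $\delta=1/(T\sigma^2)$, so that $\delta\le1$ and $T\delta^2\le1/n$. For $u\in\B$, let $P_u$ be the law of the path
\[
Z_0=0,\qquad Z_{k+1}=Z_k+\delta u+\sqrt\delta\,\xi_k,\qquad 0\le k<T.
\]
Thus $\sigma^2Z_T$ has the law of $u+\sigma\xi$. A \emph{denoiser} $D(x,k,z)$ is a measurable $\B$-valued map, which may use fresh randomness at each call. Its denoising loss is
\begin{equation}\label{eq:dsm}
L(D;x,u)=\frac\delta2\sum_{k=0}^{T-1}\E_{P_u}\|u-D(x,k,Z_k)\|^2\ \in[0,2\sigma^{-2}].
\end{equation}
Let $L(D)$ be the mean of $L(D;X,U)$ under $P$. To generate a response at $x$, run
\begin{equation}\label{eq:sampler}
Z_0=0,\qquad Z_{k+1}=Z_k+\delta D(x,k,Z_k)+\sqrt\delta\,\xi_k,\qquad \tilde Y=g(\sigma^2Z_T).
\end{equation}
Denote the law of this path by $Q_{D,x}$. This is the usual diffusion model \cite{ho} with time measured by the signal-to-noise ratio $t=k\delta$ \cite{montanari}. Under the substitution $\tau=\frac12\log(1+1/t)$, \eqref{eq:dsm} is a Riemann sum for the score matching loss of \cite{ts}.

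\subsection{The estimator}

\noindent\textbf{Programs.}
We measure complexity by description length. Fix a programming language with real arithmetic, square roots, comparisons, arrays, Gaussian draws, subroutines and bounded loops. The maps $g,h$ and the constants of the procedure, such as $n,d,T,\delta$, are primitives. Every program halts, and undefined operations return zero. Neural networks with rational, possibly shared, weights are examples.

Programs have a prefix-free binary code of length $|\cdot|$. An integer $j$ costs $O(\log(2+|j|))$ bits, and the code of a subroutine is included once however often it is called. Throughout, $c$ and $C$ denote positive constants that depend at most on the language.

An \emph{adapter} $a$ is a program that may call an unspecified denoiser, together with a sequence $\omega$ of real weights that it may read. Supplying a denoiser $D$ and projecting the output onto $\B$ gives a new denoiser $a[D]$. Let $\pi$ be the prior that selects each program with probability $2^{-\text{length}}$ and draws the weights independently from $N(0,1)$. Any remaining mass goes to the identity adapter.

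\medskip\noindent\textbf{Mixing.}
Let $\nu$ be a law on adapters, and let $q_{a}(z_{0:k})$ be the density of the first $k$ steps under $Q_{a[D],x}$. On input $(x,k,z)$, the denoiser $\Mix_\nu(D)$ draws $z_{0:k}$ from $P_0$ conditioned on $Z_k=z$, and returns
\begin{equation}\label{eq:mix}
\frac{\int q_a(z_{0:k})\,\E\{a[D](x,k,z)\}\,\nu(da)}{\int q_a(z_{0:k})\,\nu(da)} .
\end{equation}

\medskip\noindent\textbf{Step 1: Fitting the generator.}
Put $\pi_1=\pi$ and $S=\lceil2n\sigma^{-2}\rceil$. For $i=1,\dots,n$, let $D_{i,0}$ be a fixed denoiser, such as a source model, and set
\begin{align*}
D_{i,j+1}&=\Mix_{\pi_i}(D_{i,j}),\qquad 0\le j<S,\\
G_i(a)&=\frac1S\sum_{j=0}^{S-1}\bigl\{L(D_{i,j};X_i,U_i)-L(a[D_{i,j}];X_i,U_i)\bigr\},\\
\pi_{i+1}(da)&\propto e^{G_i(a)}\pi_i(da).
\end{align*}
The estimator $\hat D$ is $D_{i,j}$ for one uniformly drawn pair with $1\le i\le n$ and $0\le j<S$. Adapters gain weight when they lower the denoising loss of the current models. The scheme combines the aggregating algorithm \cite{vovk}, regret against transformations \cite{ggm}, and the use of a random iterate in place of a fixed point \cite{zafs}.

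\medskip\noindent\textbf{Step 2: Predicting from synthetic data.}
Given a loss $\ell$ on actions $\vartheta\in\Theta$ and a covariate $x$, draw $\tilde Y_1,\dots,\tilde Y_m$ independently from \eqref{eq:sampler} with $D=\hat D$. Return $\hat\theta(x)=A(\tilde Y_1,\dots,\tilde Y_m)$, where the routine $A$ exactly or approximately minimizes
\begin{equation}\label{eq:gdp}
\ell_m(\vartheta)=\frac1m\sum_{j=1}^m\ell(\vartheta,\tilde Y_j).
\end{equation}

\subsection{Theory: oracle inequalities}

For predictors $\theta$ and $\hat\theta$, define the excess risk
\[
R(\theta,\hat\theta)=\E\{\ell(\hat\theta(X),Y)-\ell(\theta(X),Y)\}.
\]
The expectation covers a new pair $(X,Y)$, the training data and all randomization. A \emph{task} is a triple of programs $(\ell,A,\theta)$, where $A$ specifies $m$ and $\theta$ is a competing predictor. Its length is $s=|\ell|+|A|+|\theta|$.

Two errors do not involve the fitted model. The \emph{synthetic sampling error} is
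\[
\alpha=\sup_Q\Bigl\{\E\,\ell(A(Y'_1,\dots,Y'_m),Y'_0)-\inf_{\vartheta}\E\,\ell(\vartheta,Y'_0)\Bigr\},
\]
where $Y'_0,\dots,Y'_m$ are independent with law $Q$. For exact minimization of a $[0,1]$-valued loss over $K$ actions, Hoeffding's maximal inequality gives $\alpha\le\sqrt{\log K/(2m)}$. The \emph{reconstruction error} is
\[
\rho=\E\sup_\vartheta|\ell(\vartheta,g(U+\sigma\xi))-\ell(\vartheta,Y)|.
\]
If $Y=U$, $g=\Pi$ and $\ell$ is $1$-Lipschitz in $y$, then $\rho\le\sigma\sqrt d$. If a text is stored as $Y\in\{\pm1\}^d$, with $f(y)=y/\sqrt d$ and $g$ the coordinatewise sign, then $\rho\le d\,e^{-1/(2d\sigma^2)}$ for every $[0,1]$-valued loss. In both cases $\rho$ can be made negligible without more data.

\begin{assumption}[Boundedness]\label{a1}
The embedding $U$ lies in $\B$, and $\ell$ takes values in $[0,1]$.
\end{assumption}

\begin{assumption}[Variance and mean, as in \cite{ts}]\label{a2}
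There are a Bayes predictor $\theta_0$ and a constant $c_v$ such that, for all $x$ and $\vartheta$, the difference $\Delta=\ell(\vartheta,Y)-\ell(\theta_0(x),Y)$ satisfies $\Var(\Delta\mid X=x)\le c_v\E(\Delta\mid X=x)$.
\end{assumption}

\begin{theorem}[GDP's oracle inequalities]\label{thm:oracle}
Under Assumption \ref{a1}, the single estimator $\hat D$ has the following properties for every $P$.
\begin{enumerate}
\item[(i)] For every task $(\ell,A,\theta)$ of length $s$,
\[
R(\theta,\hat\theta)\le\underbrace{C\sqrt{s/n}}_{\text{Estimation}}+\underbrace{\alpha}_{\text{Synthetic sampling}}+\underbrace{4\rho}_{\text{Reconstruction}}.
\]
\item[(ii)] If the task also satisfies Assumption \ref{a2}, then
\[
R(\theta_0,\hat\theta)\le2R(\theta_0,\theta)+C_v\,\frac sn+2\alpha+6\rho,
\]
where $C_v$ depends only on $c_v$ and the language.
\item[(iii)] For every denoiser $D$ given by a program, $\E L(\hat D)\le L(D)+C|D|/n$.
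\end{enumerate}
\end{theorem}

The prediction $\hat\theta$ does not depend on the competitor, so (i) and (ii) can be optimized over $\theta$. Complexity-regularized risk minimization for a known loss satisfies bounds of the same form with $|\theta|$ in place of $s$ \cite{barron}. Part (iii) shows that $\hat D$ also keeps the usual oracle inequality for the denoising loss.

\medskip\noindent\textbf{Why the generation error disappears.}
Suppose GDP loses to $\theta$ on real responses. It cannot lose by more than $\alpha$ on synthetic ones, since it is optimized on them. The difference between the two losses therefore separates real from synthetic responses. Guiding the sampler by this difference is a short adapter, and we show that it lowers the denoising loss. Step 1 leaves little for any short adapter to gain.

The same reasoning applies to ordinary training. Put $d_\sigma=d\log(e+\sigma^{-2})$ and $\lambda=\sqrt{d_\sigma/n}$. Let $\tilde D$ minimize
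\[
\frac1n\sum_{i=1}^nL(D;X_i,U_i)+\lambda|D|
\]
over all denoisers given by programs. A minimizer exists because only finitely many programs lie below any level of this criterion.

\begin{theorem}[Penalized score matching]\label{thm:pen}
Under Assumption \ref{a1}, for every $P$ and every task of length $s$, GDP based on $\tilde D$ satisfies
\[
R(\theta,\hat\theta)\le C\sqrt s\,(d_\sigma/n)^{1/4}+\alpha+2\rho .
\]
\end{theorem}

\section{Multimodal prediction in an embedding space}
\label{sec:embed}

Captions and answers are often scored by the cosine similarity of their embeddings. Such losses have long descriptions when $d$ is large, so this section studies them separately. Take $Y=U\in\B$, $g=\Pi$ and $\sigma\le1/(n\sqrt d)$. Let $\mathcal L_K$ consist of the losses
\[
\ell(\vartheta,y)=\tfrac12-\tfrac14\{\langle c_\vartheta,y\rangle+b_\vartheta\},\qquad \vartheta\in\{1,\dots,K\},\quad c_\vartheta\in\B,\quad |b_\vartheta|\le1 .
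\]
For unit vectors, this is a rescaled cosine dissimilarity to one of $K$ candidates, plus a cost for each candidate. The coefficients are arbitrary real numbers. We allow approximate minimization of \eqref{eq:gdp} and charge its optimization error
\[
\Opt(\hat\theta)=\E\Bigl\{\ell_m(\hat\theta(X))-\min_\vartheta\ell_m(\vartheta)\Bigr\}.
\]

\subsection{A dimension-free upper bound}

Let $\tau$ be the largest integer power of two not exceeding $\{K/(n\log2K)\}^{1/4}$. Add independent $N(0,\tau^2)$ noise to all coefficients of $\ell$, and clip the resulting loss to $[0,1]$. Let $\hat\theta$ minimize this perturbed loss over $m=n$ responses drawn from $\hat D$.

\begin{theorem}[Embedding losses]\label{thm:upper}
Let $2\le K\le n$. For every $d$, every $P$, every $\ell\in\mathcal L_K$ and every predictor $\theta$ given by a program,
\[
R(\theta,\hat\theta)\le C\Bigl(\frac{K\log K}n\Bigr)^{1/4}+C\sqrt{\frac{|\theta|}n},\qquad
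\Opt(\hat\theta)\le C\Bigl(\frac{K\log K}n\Bigr)^{1/4}.
\]
\end{theorem}

The generator is the one in Theorem \ref{thm:oracle} and does not depend on $K$. The Gaussian perturbation is borrowed from PAC-Bayesian margin bounds \cite{lst}.

\subsection{A lower bound for every generator}

Here a \emph{generator} is any randomized map from the training sample and a covariate to a finite list of points of $\B$. It does not depend on the loss. The points need not be independent.

\begin{theorem}[The price of an unknown loss]\label{thm:lower}
Let $2\le K\le n$ and $d\ge K+\sqrt n$. There are a finite covariate space and a class $\mathcal G$ of at most $2\sqrt n+1$ predictors, each of length at most $C\log n$, with the following property. For every generator and every family of prediction rules $(\hat\theta_\ell)_{\ell\in\mathcal L_K}$, there are a law $P$ and a loss $\ell\in\mathcal L_K$ whose Bayes predictor $\theta_0$ lies in $\mathcal G$ and for which
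\[
R(\theta_0,\hat\theta_\ell)+\Opt(\hat\theta_\ell)\ge c\,(K/n)^{1/4}.
\]
The rules may use the covariate and the training data as well as the synthetic responses.
\end{theorem}

\noindent\textbf{Generation versus direct learning.}
Exact GDP has $\Opt=0$, so its worst-case excess risk is at least $c(K/n)^{1/4}$ for every $m$. Empirical risk minimization over $\mathcal G$ on the real data has excess risk at most $C\sqrt{\log n/n}$ in each of these problems. For fixed $K$, generation therefore squares the sample complexity, up to a logarithm. When $K=n$, its worst-case error stays above a constant.

\medskip\noindent\textbf{Optimality of score matching.}
For competitors of length $O(\log n)$, Theorems \ref{thm:upper} and \ref{thm:lower} match up to a factor of order $(\log K)^{1/4}$. Moreover, the losses used to prove Theorem \ref{thm:lower} are programs of length $O(\sqrt{Kn})$. At that length, the term $\sqrt{s/n}$ in Theorem \ref{thm:oracle}(i) is of order $(K/n)^{1/4}$. Hence no generator can remove $|\ell|$ from that bound.

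\section{Example: adaptive regression with a shared embedding}
\label{sec:reg}

Keep $Y=U\in\B$, $g=\Pi$ and $\sigma\le1/(n\sqrt d)$. Suppose that the source embedding $h$ takes values in $[0,1]^{d_h}$. Let $F:\B\to[-1,1]$ be a $1$-Lipschitz feature given by a program. For instance, a coordinate has $|F|=O(\log2d)$. Draw $m=n^2$ responses from $\hat D$.

\begin{corollary}[Mean and quantile adaptation]\label{cor:reg}
Let $\theta_0(x)$ be the conditional mean of $F(Y)$, or its conditional quantile at a fixed rational level in $(0,1)$. In the quantile case, assume that the conditional density of $F(Y)$ is bounded above, and is bounded away from zero within a fixed distance of $\theta_0(x)$, uniformly in $x$. Suppose $\theta_0=\theta^*\circ h$, where $\theta^*$ lies in a H\"older ball of smoothness $r>0$. Then the corresponding sample mean or quantile of $F(\tilde Y_1),\dots,F(\tilde Y_m)$ satisfies
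\[
\E\{\hat\theta(X)-\theta_0(X)\}^2\le C'\Bigl\{\Bigl(\frac{\log n}n\Bigr)^{2r/(2r+d_h)}+\frac{|F|}n\Bigr\}.
\]
The constant $C'$ depends only on the language, $d_h$, the H\"older ball, the quantile level and the constants in the density condition.
\end{corollary}

This is the minimax rate of nonparametric regression \cite{stone} up to the logarithm. One fitted model attains it for all such features, levels and degrees of smoothness. The embedding $h$ needs to determine only the target function. When $F$ is a coordinate, the other coordinates of $Y$ may depend on $X$ arbitrarily, so the conditional law need not be estimable at any rate.

\section{Discussion}
\label{sec:disc}

A diffusion model need not estimate the conditional distribution in order to predict well. For a fixed loss given by a program, it matches the oracle inequality of direct learning. Over a rich family of losses, every generator pays a polynomial price, and for $\mathcal L_K$ score matching pays nearly the least possible price.

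Our estimators search over programs that call other denoisers many times, and we make no claim about gradient training of a fixed architecture. Some computational cost is unavoidable at this level of generality. Let $H$ be a one-way function, let $Y$ be a uniform bit string, and put $X=H(Y)$ and $\ell(\vartheta,y)=1\{\vartheta\ne H(y)\}$. The predictor $\theta(x)=x$ has zero risk. Every exact minimizer of \eqref{eq:gdp} equals $H(\tilde Y_j)$ for some $j$, so GDP is correct only when the generator inverts $H$.

We do not know whether the penalized estimator attains the rates of Theorem \ref{thm:oracle}. We also leave open whether the perturbation and the factor $\log K$ can be removed from Theorem \ref{thm:upper}.

\section*{Appendix}
\appendix

\section{Proofs}
\label{sec:proofs}

Fix a task and a denoiser $D$. Let $\hat\theta_D$ be the GDP prediction based on $D$, and put
\[
\varphi_D(x,y)=\ell(\hat\theta_D(x),y)-\ell(\theta(x),y)\in[-1,1],
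\]
where each evaluation uses a fresh synthetic sample. If $\tilde Y$ is a further draw from \eqref{eq:sampler}, then $\E\varphi_D(x,\tilde Y)\le\alpha$ by the definition of $\alpha$.

For $0<\eta\le1/2$, let $a_\eta[D]$ be the guided denoiser of Lemma \ref{lem:guide} with weight $W=1+\eta\varphi_D$. The adapter $a_\eta$ consists of the task, a description of $\eta$ and a fixed piece of code. Its code does not depend on $D$. Since $t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, Lemma \ref{lem:guide} gives
\begin{equation}\label{eq:key}
\eta\E\varphi_D(x,Y')-\eta^2\E\varphi_D(x,Y')^2\le L(D;x,u)-L(a_\eta[D];x,u)+\eta\alpha+\frac Cn
\end{equation}
for all $x$ and $u\in\B$, where $Y'=g(u+\sigma\xi)$.

Now average over $P$. Replacing $Y'$ by $Y$ changes the mean of $\varphi_D$ by at most $2\rho$ and its second moment by at most $4\rho$. As $\eta\le1/2$,
\begin{equation}\label{eq:pop}
\E\varphi_D(X,Y)\le\eta\E\varphi_D(X,Y)^2+\frac{L(D)-L(a_\eta[D])+C/n}{\eta}+\alpha+4\rho .
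\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
If an adapter $a$ reads no weights, apply Lemma \ref{lem:fit} with $\nu$ equal to $\pi$ conditioned on its program. This gives
\begin{equation}\label{eq:gain}
\E\{L(\hat D)-L(a[\hat D])\}\le(|a|+C)/n .
\end{equation}
Part (iii) follows by taking the adapter that ignores its argument and runs $D$.

For (i), we may assume $s\le n/4$, since $R\le1$. Take $\eta=\sqrt{s/n}$, so that $|a_\eta|\le Cs$. Substituting \eqref{eq:gain} into \eqref{eq:pop} gives
\[
R(\theta,\hat\theta)\le\eta+\frac{Cs}{n\eta}+\alpha+4\rho,
\]
which is (i).

For (ii), put $b=\lceil c_v\rceil+1$. Conditional excess risks lie in $[0,1]$, so Assumption \ref{a2} gives $\E(\Delta^2\mid X)\le b\E(\Delta\mid X)$. Write $\hat R=R(\theta_0,\hat\theta)$ and $R_\theta=R(\theta_0,\theta)$. Then
\[
\E\varphi_{\hat D}(X,Y)=\hat R-R_\theta,\qquad \E\varphi_{\hat D}(X,Y)^2\le2b(\hat R+R_\theta).
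\]
With $\eta=1/(6b)$, \eqref{eq:pop} and \eqref{eq:gain} yield
\[
\hat R-R_\theta\le\tfrac13(\hat R+R_\theta)+Cb(s+\log b)/n+\alpha+4\rho .
\]
Rearranging proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pen}]
We may assume $\eta:=\sqrt{\lambda s}\le1/2$. The program $a_\eta[\tilde D]$ has length at most $|\tilde D|+Cs$. By the definition of $\tilde D$, it lowers the empirical denoising loss by at most $C\lambda s$. Put $\psi_D(x,u)=\E\varphi_D(x,g(u+\sigma\xi))\in[-1,1]$. Averaging \eqref{eq:key} over the sample and using $\lambda\ge1/n$ gives
\begin{equation}\label{eq:insample}
\frac1n\sum_{i=1}^n\psi_{\tilde D}(X_i,U_i)\le\alpha+C\sqrt{\lambda s}.
\end{equation}

Next consider $D_0(x,k,z)=\Pi(z/(k\delta))$, with $D_0=0$ at $k=0$. It has constant length, and
\[
L(D_0;x,u)\le\frac12+\frac12\int_0^{\sigma^{-2}}\min(4,d/t)\,dt\le Cd_\sigma .
\]
Comparison with $D_0$ shows that $|\tilde D|\le C+Cd_\sigma/\lambda\le C\sqrt{nd_\sigma}$. Thus $\tilde D$ lies in a fixed class of at most $\exp(C\sqrt{nd_\sigma})$ programs. By Hoeffding's maximal inequality, the population mean of $\psi_{\tilde D}$ exceeds the left side of \eqref{eq:insample} by at most $C(d_\sigma/n)^{1/4}$ in expectation. Replacing $Y'$ by $Y$ costs at most $2\rho$.
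\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\omega^*$ list the coefficients of $\ell$ divided by $\tau$, followed by zeros. Then $\|\omega^*\|^2\le2K/\tau^2$. Let $\ell_\omega$ be the clipped loss with coefficients read from $\tau\omega$. The perturbed loss is $\ell_\omega$ with $\omega\sim N(\omega^*,I)$.

This loss, its exact minimization routine and $\theta$ form a task of length at most $|\theta|+C\log n$ that reads the weights $\omega$. Put
\[
s'=\lceil|\theta|+\log n+K/\tau^2\rceil,\qquad \eta=\sqrt{s'/n}.
\]
If $\eta>1/2$, the claimed bound on $R$ is trivial, so assume $\eta\le1/2$ when proving it. Let $\nu$ fix the program $a_\eta$ and draw $\omega\sim N(\omega^*,I)$. Then
\[
\KL(\nu\|\pi)\le|a_\eta|\log2+\tfrac12\|\omega^*\|^2\le Cs'.
\]
Inequality \eqref{eq:pop} holds for each $\omega$. Averaging it and applying Lemma \ref{lem:fit} gives
\[
\E\{\ell_\omega(\hat\theta(X),Y)-\ell_\omega(\theta(X),Y)\}\le C\sqrt{s'/n}+\sqrt{\log K/(2n)}+4\E\rho_\omega,
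\]
where $\rho_\omega$ is the reconstruction error of $\ell_\omega$.

Put $\kappa=\tau\sqrt{\log2K}$. For each fixed $y\in\B$, the Gaussian maximal inequality gives
\[
\E\max_\vartheta|\ell_\omega(\vartheta,y)-\ell(\vartheta,y)|\le\frac\tau4\sqrt2\,\sqrt{2\log2K}=\frac\kappa2 .
\]
The user's perturbation is independent of $Y$, $Y'$ and the synthetic responses, so this bound applies at each of them. Consequently $\E\rho_\omega\le\kappa+1/n$ and $\Opt(\hat\theta)\le\kappa$, and replacing $\ell_\omega$ by $\ell$ in the excess risk costs at most $\kappa$. Finally, $\kappa$, $\sqrt{K/(n\tau^2)}$ and $\sqrt{\log n/n}$ are all at most $C(K\log K/n)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
One family of losses will force the synthetic responses to reproduce the covariate. A second family will then force them to reproduce a small signal that the sample cannot reveal.

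\emph{Distributions.}
Put $K'=\lfloor K/2\rfloor$. Let $N$ be the largest power of two with $N\le\sqrt{n/K'}$, and put $\beta=\frac14\sqrt{K'N/n}$. Then
\[
\beta\sqrt N\le\tfrac14,\qquad \beta\ge c(K/n)^{1/4}.
\]
Let $o_1,\dots,o_N$ be the normalized columns of the Sylvester--Hadamard matrix. They form an orthonormal basis of $\R^N$ with entries $o_{jl}=\pm N^{-1/2}$. Let $(I,J)$ be uniform on $\{1,\dots,K'\}\times\{1,\dots,N\}$. For $v\in\{\pm1\}^{K'\times N}$, define the law $P^v$ by
\[
X=(I,o_J),\qquad Y=\tfrac12(e_I,o_J,B),\qquad B\in\{\pm1\},\quad\E(B\mid X)=\beta v_{IJ},
\]
where $e_I$ is a coordinate vector of $\R^{K'}$. Then $Y\in\B$, and it uses $K'+N+1\le d$ coordinates. The others are zero and play no role.

\emph{Losses.}
Write $2y=(y^{(1)},y^{(2)},y^{(3)})$ in the same blocks. The actions are pairs $(i,a)$ with $i\le K'$ and $a\in\{0,1\}$. If $K$ is odd, add one action with constant loss $3/4$. Put
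\[
\ell((i,a),y)=\frac12-\frac{y^{(1)}_i}{16}-\frac{a\,\Gamma_i(y)}{64},
\]
where, for a sign $\varsigma$, the functions $\Gamma_i$ are of one of two types:
\begin{align*}
\text{Type I:}\quad&\Gamma_i(y)=\varsigma y^{(2)}_l-\frac1{2\sqrt N},\qquad\text{for some } l\le N;\\
\text{Type II:}\quad&\Gamma_i(y)=\varsigma\Bigl\{y^{(3)}-\beta\sum_{j=1}^Nv_{ij}\langle o_j,y^{(2)}\rangle\Bigr\}+\frac\beta{16}.
\end{align*}
As a function of $2y$, each $\Gamma_i$ has gradient of norm at most $\sqrt2$. Hence $\ell\in\mathcal L_K$.

A Type II loss is paired with the law $P^v$ having the same $v$. For both types, $|\E\{\Gamma_i(Y)\mid X\}|\le3/2$ for all $i$. Every action other than $(I,0)$ and $(I,1)$ therefore has larger conditional risk than $(I,0)$. Moreover, $\E\{\Gamma_I(Y)\mid X\}$ equals $\varsigma o_{Jl}-1/(2\sqrt N)$ for Type I and $\beta/16$ for Type II. The Bayes predictors are thus $(I,1\{\varsigma o_{Jl}>0\})$ and $(I,1)$. Let $\mathcal G$ consist of these $2N+1$ predictors.

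Suppose that $R+\Opt\le\zeta\beta$ in all these problems. We show that $\zeta\ge c$. Let $\bar y\in\B$ be the mean of the synthetic list, and put $p=\bar y^{(2)}$, so that $\|p\|\le2$. Since the losses are affine, $\ell_m(\vartheta)=\ell(\vartheta,\bar y)$. For every $t>0$,
\begin{equation}\label{eq:markov}
\Pr\bigl(\E\{\Gamma_I(Y)\mid X\}\ge t,\ \Gamma_I(\bar y)\le-t\bigr)\le64\zeta\beta/t .
\end{equation}
Indeed, on this event the action $(I,1)$ has optimization error at least $t/64$, and every other action has conditional excess risk at least $t/64$. Both quantities are always nonnegative, so Markov's inequality applies.

\emph{Consequence of Type I.}
Apply \eqref{eq:markov} with $t=1/(4\sqrt N)$ and both signs. For every $l$ and $v$,
\[
\Pr(No_{Jl}p_l\le1/4)\le512\zeta\beta\sqrt N\le128\zeta .
\]
Let $\phi$ be the fraction of indices $l$ at which this event occurs. By the Cauchy--Schwarz inequality,
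\[
\langle o_J,p\rangle\ge(1-\phi)/4-2\sqrt\phi,
\]
which exceeds $1/8$ when $\phi\le1/400$. Since $\E\phi\le128\zeta$,
\begin{equation}\label{eq:one}
\Pr(\langle o_J,p\rangle\le1/8)\le C\zeta .
\end{equation}

\emph{Consequence of Type II.}
Put $M_v=\bar y^{(3)}-\beta\sum_jv_{Ij}\langle o_j,p\rangle$. Apply \eqref{eq:markov} with $t=\beta/16$ and both signs. When the data come from $P^v$,
\begin{equation}\label{eq:two}
\Pr(|M_v|\ge\beta/8)\le C\zeta .
\end{equation}

\emph{Changing one sign.}
Draw $v$ uniformly. Let $v'$ be $v$ with the entry at the test index $(I,J)$ reversed. Given $v$ and the test covariate, the Kullback--Leibler divergence between the training samples under $P^v$ and $P^{v'}$ is
\[
\frac n{K'N}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}{K'N}=\frac3{16}.
\]
By Pinsker's inequality, the two laws of the synthetic list are within $1/2$ in total variation. The pair $(v',X)$ has the same law as $(v,X)$. Hence, with data from $P^v$, \eqref{eq:two} gives
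\begin{equation}\label{eq:three}
\Pr(|M_{v'}|\ge\beta/8)\le C\zeta+\tfrac12 .
\end{equation}
However, $|M_v-M_{v'}|=2\beta|\langle o_J,p\rangle|$, so at least one of the events in \eqref{eq:one}--\eqref{eq:three} always occurs. Thus $1\le3C\zeta+1/2$, and $\zeta\ge c$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reg}]
Take $\Theta=[-1,1]$. Use the loss $\{\vartheta-F(y)\}^2/4$ for the mean and half the pinball loss for the quantile. Both take values in $[0,1]$ and are $1$-Lipschitz in each argument, so $\rho\le1/n$.

In both cases the conditional excess risk lies between two positive multiples of $\{\vartheta-\theta_0(x)\}^2$. For the quantile, this follows from the density bounds, because the excess risk is half the integral, from $\theta_0(x)$ to $\vartheta$, of the conditional distribution function minus the level. The Lipschitz property then gives Assumption \ref{a2}.

For the mean, $\alpha\le1/(4m)$. For the quantile, the same integral representation bounds $\alpha$ by the expected Kolmogorov distance between a law and its empirical law, which is at most $C/\sqrt m$. Thus $\alpha\le C/n$.

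Partition $[0,1]^{d_h}$ into $N^{d_h}$ equal cubes, with $N\ge2$. On each cube, replace $\theta^*$ by its Taylor polynomial with coefficients rounded to precision $N^{-r}$, and clip to $[-1,1]$. Composing with $h$ gives a program $\theta$ with
\[
|\theta|\le C'N^{d_h}\log N,\qquad\|\theta-\theta_0\|_\infty\le C'N^{-r}.
\]
Apply Theorem \ref{thm:oracle}(ii) with $N$ of order $(n/\log n)^{1/(2r+d_h)}$.
\end{proof}

\section{Diffusion models and the denoising loss}
\label{sec:diff}

\subsection{One Gaussian step}

The first lemma replaces a non-Gaussian step by a Gaussian step with its projected mean. The cost is $O(\delta^2)$ for every target $u$, in every dimension. In this subsection, densities, expectations and the norm $\|\cdot\|_2$ refer to the standard Gaussian measure on $\R^d$.

\begin{lemma}\label{lem:step}
Let $0<\delta\le1$ and $u,u_0\in\B$. Let $p$ be the density of $N(\sqrt\delta(u-u_0),I)$. Let $q$ be a positive probability density such that either $q\le3$ or $\|q-1\|_2\le9\sqrt\delta$. Put $\mu=\E\{\xi q(\xi)\}$ and $u_1=\Pi(u_0+\mu/\sqrt\delta)$. Then
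\[
\frac\delta2\|u-u_1\|^2\le\KL(p\|q)+C\delta^2 .
\]
\end{lemma}

\begin{proof}
Put $v=\sqrt\delta(u-u_0)$. Then $\|\sqrt p-1\|_2^2=2(1-e^{-\|v\|^2/8})\le\delta$. If $\|\sqrt q-1\|_2\ge3\sqrt\delta$, then
\[
\KL(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2\ge4\delta,
\]
and the claim holds because its left side is at most $2\delta$. Otherwise, $q\le3$ implies $\|q-1\|_2\le3(1+\sqrt3)\sqrt\delta\le9\sqrt\delta$. We may therefore assume $\|q-1\|_2\le9\sqrt\delta$. Bessel's inequality then gives $\|\mu\|\le9\sqrt\delta$.

Let $\bar q$ be the density of $N(\mu,I)$. Since $\Pi$ is a contraction,
\[
\frac\delta2\|u-u_1\|^2\le\frac12\|v-\mu\|^2=\KL(p\|\bar q).
\]
The function $\Lambda=\log(p/\bar q)$ is affine. It is Gaussian with standard deviation at most $11\sqrt\delta$ and mean at most $41\delta$ in absolute value. The inequality $\log t\le(t-1)-(\sqrt t-1)^2$ gives
\[
\KL(p\|\bar q)-\KL(p\|q)=\E\Bigl\{p\log\frac q{\bar q}\Bigr\}\le\E\{(q-\bar q)e^\Lambda\}-\E\{(\sqrt q-\sqrt{\bar q})^2e^\Lambda\}.
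\]
The densities $q$ and $\bar q$ have the same mass and mean. In the first term we may therefore replace $e^\Lambda$ by $\Psi=e^\Lambda-1-\Lambda$. Next,
\[
(q-\bar q)\Psi\le(\sqrt q-\sqrt{\bar q})^2e^\Lambda+\tfrac14(\sqrt q+\sqrt{\bar q})^2\Psi^2e^{-\Lambda},
\]
and $|\Psi|\le\Lambda^2e^{|\Lambda|}/2$. Hence
\[
\KL(p\|\bar q)-\KL(p\|q)\le\tfrac18\|q+\bar q\|_2\,\bigl\|\Lambda^4e^{3|\Lambda|}\bigr\|_2\le C\delta^2 .\qedhere
\]
\end{proof}

\subsection{Guidance}

Let $W(x,y)\in[1/2,3/2]$ be a possibly randomized weight, and put $M=\lceil d/\delta^3\rceil$. On input $(x,k,z)$, the guided denoiser $D^W$ first draws $u_0=D(x,k,z)$. Independently for $j=1,\dots,M$, it starts \eqref{eq:sampler} at step $k+1$ from $z+\delta u_0+\sqrt\delta\,\xi_j$, runs it to the end, and evaluates the weight $W_j$ of the resulting response. It returns
\[
D^W(x,k,z)=\Pi(u_0+\hat\mu/\sqrt\delta),\qquad\hat\mu=\frac{\sum_jW_j\xi_j}{\sum_jW_j}.
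\]
This is the Monte Carlo form of Doob's transform used in path integral control \cite{kappen}.

\begin{lemma}\label{lem:guide}
For every denoiser $D$, every $x$ and every $u\in\B$,
\[
L(D;x,u)-L(D^W;x,u)\ge\E\log W(x,g(u+\sigma\xi))-\log\E W(x,\tilde Y)-C/n,
\]
where $\tilde Y$ is generated from $D$ at $x$.
\end{lemma}

\begin{proof}
Let $V_k(z)$ be the expected final weight when the sampler starts from $z$ at step $k$. Put $V_k(z,u_0)=\E V_{k+1}(z+\delta u_0+\sqrt\delta\xi)$. Its average over $u_0=D(x,k,z)$ is $V_k(z)$. Given $z$ and $u_0$, the function
\[
q(\xi)=V_{k+1}(z+\delta u_0+\sqrt\delta\xi)/V_k(z,u_0)
\]
is a positive density bounded by $3$. Define $p,\mu,u_1$ as in Lemma \ref{lem:step}. Under $P_u$ and given $Z_k=z$, the vector $(Z_{k+1}-z-\delta u_0)/\sqrt\delta$ has density $p$. Hence
\[
\KL(p\|q)=\frac\delta2\|u-u_0\|^2-\E_{P_u}\{\log V_{k+1}(Z_{k+1})\mid Z_k=z\}+\log V_k(z,u_0).
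\]
Apply Lemma \ref{lem:step} and average over $u_0$. By Jensen's inequality, the average of $\log V_k(z,u_0)$ is at most $\log V_k(z)$. Now average over $Z_k$ under $P_u$ and sum over $k$. Writing $u_{1,k}$ for the value of $u_1$ at step $k$, we obtain by telescoping
\begin{equation}\label{eq:tele}
\frac\delta2\sum_k\E\|u-u_{1,k}\|^2\le L(D;x,u)-\E_{P_u}\log V_T(Z_T)+\log V_0(0)+CT\delta^2 .
\end{equation}
Here $V_0(0)=\E W(x,\tilde Y)$. Jensen's inequality also gives $\E_{P_u}\log V_T(Z_T)\ge\E\log W(x,g(u+\sigma\xi))$.

It remains to replace $\mu$ by $\hat\mu$. Given $z$ and $u_0$, the vectors $W_j(\xi_j-\mu)$ are independent and centered, and
\[
\E W_j^2\|\xi_j-\mu\|^2\le\tfrac32\E W_j\|\xi_j-\mu\|^2\le\tfrac32\E W_j\|\xi_j\|^2\le\tfrac94d .
\]
Since $\sum_jW_j\ge M/2$, we get $\E\|\hat\mu-\mu\|^2\le9d/M\le9\delta^3$. The function $\|u-\cdot\|^2/2$ is $2$-Lipschitz on $\B$. Thus $L(D^W;x,u)$ exceeds the left side of \eqref{eq:tele} by at most $6T\delta^2$. Finally, $T\delta^2\le1/n$.
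\end{proof}

\subsection{Aggregation}

\begin{lemma}\label{lem:mix}
For every denoiser $D$, every law $\nu$ on adapters, every $x$ and every $u\in\B$,
\[
L(\Mix_\nu(D);x,u)\le-\log\int e^{-L(a[D];x,u)}\nu(da)+C/n .
\]
\end{lemma}

\begin{proof}
Write $Q_a=Q_{a[D],x}$, $L_a=L(a[D];x,u)$ and $Q=\int Q_a\,\nu(da)$. Under $Q$ and given the past $z_{0:k}$, the vector $(Z_{k+1}-Z_k)/\sqrt\delta$ is a mixture of the laws $N(\sqrt\delta u',I)$ with $u'\in\B$. Its density $q$ with respect to the standard Gaussian measure satisfies $\|q-1\|_2\le\sqrt{e^\delta-1}\le2\sqrt\delta$. Its mean is $\sqrt\delta$ times \eqref{eq:mix}.

Under $P_u$, the law of $Z_{0:k}$ given $Z_k$ does not depend on $u$. The past drawn by $\Mix_\nu(D)$ therefore has the same joint law with $Z_k$ as the true past. Lemma \ref{lem:step} with $u_0=0$ and the chain rule give
\[
L(\Mix_\nu(D);x,u)\le\KL(P_u\|Q)+CT\delta^2 .
\]
The chain rule and convexity also give $\KL(P_u\|Q_a)\le L_a$. Let $\nu'(da)\propto e^{-L_a}\nu(da)$. For the densities of the full path, Jensen's inequality gives $\log\int q_a\,d\nu\ge\int\log q_a\,d\nu'-\KL(\nu'\|\nu)$. Therefore
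\[
\KL(P_u\|Q)\le\int L_a\,d\nu'+\KL(\nu'\|\nu)=-\log\int e^{-L_a}\,d\nu .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:fit}
For every fixed law $\nu$ on adapters,
\[
\E\int\{L(\hat D)-L(a[\hat D])\}\,\nu(da)\le\frac{\KL(\nu\|\pi)+C}n .
\]
\end{lemma}

\begin{proof}
Write $L_i(D)=L(D;X_i,U_i)$. H\"older's inequality and Lemma \ref{lem:mix} give
\begin{align*}
\log\int e^{G_i}\,d\pi_i
&\le\frac1S\sum_{j=0}^{S-1}\log\int e^{L_i(D_{i,j})-L_i(a[D_{i,j}])}\,\pi_i(da)\\
&\le\frac1S\sum_{j=0}^{S-1}\{L_i(D_{i,j})-L_i(D_{i,j+1})\}+\frac Cn
\le\frac{2}{S\sigma^2}+\frac Cn\le\frac{C+1}n .
\end{align*}
By the update rule, the left sides sum to $\log\int\exp(\sum_iG_i)\,d\pi$. The Gibbs variational inequality then yields
\[
\int\sum_{i=1}^nG_i\,d\nu\le\KL(\nu\|\pi)+C+1 .
\]
Each $D_{i,j}$ depends only on the first $i-1$ observations. Hence $n^{-1}\sum_i\E G_i(a)=\E\{L(\hat D)-L(a[\hat D])\}$ for every $a$. Taking expectations proves the lemma.
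\end{proof}

\end{document}
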